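\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\totvar}{totvar}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Sharp consistency bounds for panels of fixed length:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider weighted CUSUM and denoising estimates of a common change in a
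growing number of panels of fixed length. Torgovitski (2015) identified the
limits of these estimates, characterized the weights that work at every noise
level, and derived sharp bounds on the noise to change ratio for the classical
weights. We give a short, self-contained proof of these results under weaker
assumptions.

The main observation is that the sharp bound is a minimum of averages of one
rational function, which decreases up to an explicit point and increases
afterwards. This replaces the analysis of discriminants and saddle points in
the original proof. It also gives a parametric formula for the limiting bound
in the range that was left open.

\paragraph{Keywords:} Panel data, Common change point, Weighted CUSUM, Total
variation denoising, Noise to change ratio
\end{abstract}

\section{Introduction}

This paper concerns the estimation of a change that occurs at the same time in
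the means of $d$ panels of length $n$, where $n$ is fixed and $d\to\infty$. In
this regime the noise leaves a deterministic trace in the CUSUM statistic.
Whether the change is located correctly therefore depends on how the time
points are weighted.

\citet{Bai} proved consistency of the least squares estimate, which
corresponds to the standard weights. For independent Gaussian noise,
\citet[Lemma 1, Theorems 2 and 3]{BV} reduced the analysis of the group fused
LASSO to the maximization of a deterministic function. They found the critical
noise level for constant weights and showed that the standard weights work at
every noise level. Sufficient conditions for consistency in dependent panels of
fixed length are given by \citet[Theorem 3]{PP} and by
\citet[Remarks 2.1 and 2.2]{HHRW}.

Our subject is the main result of \citet{T}, which is stated there as a chain
of five theorems.\footnote{Statement numbers refer to the arXiv version.}
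Theorem 2.9 identifies the limit of the estimates under dependence and common
factors. Theorems 2.11 and 2.12 characterize the weights that work for all
change points and noise levels. Theorems 2.16 and 2.17 give the critical noise
level for the classical weights with exponent $\gamma$, and describe a
transition at a boundary $B(\gamma)$. We prove the whole chain and use none of
that article's results. Its proofs are the only earlier ones that we know at
this generality, so our comparisons refer to them.\footnote{The full text of
the related thesis \citep{Tthesis} was not available to us.}

The difficult step is Theorem 2.17. The original proof follows the critical
points of the limit function as the noise level $r$ varies. It reduces the
derivative to a quadratic polynomial, finds the roots of the discriminant as a
polynomial in $r$, treats three ranges of $r$, and studies how a saddle point
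splits into two extrema. We instead eliminate $r$ at the outset. The noise
level at which a competing time point overtakes the true one is, up to a common
factor, an average of the function
\begin{equation}\label{eq:q}
 q(x)=1+\frac{1}{1-2\gamma}\Big(\frac{1}{2x-1}+\frac{2\gamma}{1-x}\Big),
 \qquad 1/2<x<1,
\end{equation}
over the interval between the two points. This function decreases up to
$B(\gamma)$ and then increases. The theorem follows by comparing averages over
adjacent intervals.

The probabilistic step also becomes shorter. The original proof expands the
statistic and estimates five variances. We remove the common factors by the
triangle inequality, after which two laws of large numbers suffice. No
independence, centering or moment assumptions on the factors are needed. The
original arguments for Theorems 2.11, 2.12 and 2.16 are already elementary, and
we merely condense them.

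The reduction to a deterministic function is due to \citet{BV}. Reading a ratio
of increments as an average of the ratio of derivatives is a classical device,
closely related to the l'Hospital-type rules for monotonicity; see
\citet{Pinelis}. Our contribution is its application here through
\eqref{eq:q}.

\subsection{Basic setup}

Let $n\ge3$ and $u\in\{1,\dots,n-1\}$. The observations are
\begin{equation}\label{eq:model}
 Y_{i,k}=\mu_k+\Delta_k\mathbf 1\{i>u\}+\varepsilon_{i,k}+\ell_kf_i,
 \qquad 1\le i\le n,\quad 1\le k\le d.
\end{equation}
The levels $\mu_k$, the changes $\Delta_k$ and the loadings $\ell_k$ are
deterministic. The noise $\varepsilon_{i,k}$ and the common factors $f_i$ are
real random variables. None of these quantities depends on $d$.

\subsection{Notation}

We write $X_{i,\bullet}$ for the $i$-th row of a matrix $X$ with $n$ rows,
$\bar X$ for the mean of the rows, and
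\[
 S_i(X)=n^{-1/2}\sum_{j=1}^i(X_{j,\bullet}-\bar X),\qquad 1\le i\le n-1.
\]
The entries of this row are $S_{i,k}(X)$. The Euclidean and Frobenius norms are
$\|\cdot\|$ and $\|\cdot\|_F$, and $\argmax$ is the set of all maximizers in
$\{1,\dots,n-1\}$.

\medskip
Section \ref{sec:results} introduces the estimates and states the results.
Section \ref{sec:conclusion} is a brief summary, and Section \ref{sec:proofs}
contains the proofs.

\section{Segmentation of panel data}\label{sec:results}

\subsection{Denoising and CUSUM estimates}

Fix positive weights $w(1),\dots,w(n-1)$ that do not depend on $u$. A
\emph{weighted CUSUM estimate} is any maximizer of
\[
 t(i)=n\,w^2(i)\,\|S_i(Y)\|^2.
\]
The denoising approach of \citet{BV} minimizes, for a parameter $\lambda>0$,
\begin{equation}\label{eq:tv}
 \tfrac12\|Y-U\|_F^2+\lambda\totvar(U),\qquad
 \totvar(U)=\sum_{i=1}^{n-1}\frac{\|U_{i+1,\bullet}-U_{i,\bullet}\|}{w(i)},
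\end{equation}
over $U\in\mathbb R^{n\times d}$. The \emph{denoising estimate} is the position
of the first jump that appears in the minimizer as $\lambda$ decreases. The
following known fact \citep[Propositions 2.4 and 5.1]{T} serves only to
transfer conclusions from one estimate to the other.

\begin{proposition}\label{prop:tv}
Suppose that $\argmax t=\{M\}$. The minimizer of \eqref{eq:tv} has no jump if
$\lambda\ge t(M)^{1/2}$. For all smaller $\lambda$ sufficiently close to
$t(M)^{1/2}$, it has exactly one jump, located at $M$.
\end{proposition}

\subsection{Analysis of weighting schemes}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The $\varepsilon_{i,k}$ have mean zero, variance $\sigma^2>0$ and finite
fourth moments, and $V^2(i)=\Var(S_{i,k}(\varepsilon))/\sigma^2$ is the same
for all $k$.
\item As $d\to\infty$, we have
$d^{-1}\sum_{k\le d}\Delta_k^2\to\Delta_\infty^2\in(0,\infty)$ and
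$d^{-1}\sum_{k\le d}\ell_k^2\to0$.
\item For all $1\le j,h\le n$, as $d\to\infty$,
\begin{equation}\label{eq:lln}
 \Var\Big(\frac1d\sum_{k=1}^d\varepsilon_{j,k}\varepsilon_{h,k}\Big)\to0,
 \qquad
 \Var\Big(\frac1d\sum_{k=1}^d\Delta_k\varepsilon_{j,k}\Big)\to0.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{remark}
In place of \eqref{eq:lln}, Theorem 2.9 of \citet{T} requires that
\begin{align*}
 &\sum_{k,k'\le d}
 |\Cov(\varepsilon_{j,k}\varepsilon_{h,k},
       \varepsilon_{j',k'}\varepsilon_{h',k'})|=o(d^2),\\
 &\sum_{k,k'\le d}(|\Delta_k\Delta_{k'}|+|\ell_k\ell_{k'}|)\,
 |\Cov(\varepsilon_{j,k},\varepsilon_{j',k'})|=o(d^2)
\end{align*}
for all $j,h,j',h'$. The case $(j',h')=(j,h)$ implies \eqref{eq:lln}. That
theorem also assumes parts 1 and 2, and that the factors are centered, have
finite fourth moments and are independent of the noise. Assumption \ref{ass} is
therefore weaker.
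\end{remark}

The \emph{noise to change ratio} is $r=\sigma^2/(n\Delta_\infty^2)$, and the
\emph{critical function} is
\[
 C(i)=C(i;u,r)=w^2(i)\big[rV^2(i)+H^2(i,u)\big],
\]
where $H(i,u)=\min(i,u)\,(n-\max(i,u))/n^2$.

\begin{theorem}\label{thm:limit}
Under Assumption \ref{ass},
$P(\argmax t\subseteq\argmax C)\to1$ as $d\to\infty$.
\end{theorem}

Following \citet{T}, we say that \emph{A1 holds} if $\argmax C=\{u\}$. In that
case both estimates equal $u$ with probability tending to one. If
$u\notin\argmax C$, the CUSUM estimate misses $u$ with probability tending to
one.

\paragraph{Perfect estimation and the exact weights}\hfill\\
Estimation is called \emph{perfect} if it is consistent for every $u$ and every
$r>0$. The next statement contains Theorems 2.11 and 2.12 of \citet{T}.

\begin{theorem}\label{thm:exact}
Let $V>0$. Then A1 holds for all $u$ and all $r>0$ if and only if
\begin{enumerate}
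\item $w=\alpha/V$ for a constant $\alpha>0$, and
\item $V(i)/i$ is strictly decreasing and $V(i)/(n-i)$ is strictly increasing.
\end{enumerate}
If condition 1 fails, then $u\notin\argmax C$ for some $u$ and some $r>0$. If
$V(i)=V(n-i)$ for all $i$, the two requirements in condition 2 are equivalent.
\end{theorem}

We also recover Corollary 2.15 of that article, without its distinction between
concave and convex $V$.

\begin{corollary}\label{cor:ma}
Let $\phi,\theta\in\mathbb R$ and
\[
 \varepsilon_{i,k}=\eta_{i,k}+\phi\eta_{i-1,k}
 +\theta(\eta_{i,k-1}+\phi\eta_{i-1,k-1}),
\]
where the $\eta_{i,k}$ are i.i.d.\ and centered, with positive variance and
finite fourth moment. Under part 2 of Assumption \ref{ass}, the weights $w=1/V$
give perfect estimation.
\end{corollary}

\paragraph{Consistent estimation and the classical weights}\hfill\\
For the rest of this section let
\begin{equation}\label{eq:classical}
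 V^2(i)=\frac in\Big(1-\frac in\Big),\qquad
 w(i)=\Big[\frac in\Big(1-\frac in\Big)\Big]^{-\gamma},\qquad 0\le\gamma<1/2.
\end{equation}
This $V$ arises from serially uncorrelated noise. Put $u^*=\max(u,n-u)$,
$s=u^*/n$ and
\[
 F(x)=(x(1-x))^{1-2\gamma},\qquad G(x)=x^{2-2\gamma}(1-x)^{-2\gamma}.
\]
For $1/2\le x<y<1$ define
\begin{equation}\label{eq:R}
 Q(x,y)=\frac{G(y)-G(x)}{F(x)-F(y)},\qquad\text{and set}\qquad
 \cR=(1-s)^2\min_{n/2\le i<u^*}Q(i/n,s),
\end{equation}
with $\min\emptyset=\infty$. This is the bound (2.25) of \citet{T}. Finally,
let
\[
 B=B(\gamma)=\frac{1+\sqrt\gamma}{1+2\sqrt\gamma},\qquad
 b=\frac{1-\gamma}{1-2\gamma}.
\]
Multiplying the numerator and denominator of $B$ by
$(2\gamma-1)(1+2\sqrt\gamma)$ gives the form (2.26) used there,
\[
 B(\gamma)=\frac{4\gamma^2+6\gamma^{3/2}-3\gamma^{1/2}-1}
 {8\gamma^2+8\gamma^{3/2}-2\gamma-4\gamma^{1/2}-1}.
\]
The following statement contains Theorems 2.16 and 2.17 of that article.

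\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:classical}.
\begin{enumerate}
\item We have $\cR>0$. For $r\ge0$, A1 holds if and only if $r<\cR$. If
$r>\cR$, then $u\notin\argmax C$.
\item If $1/2+1/n<s\le B$, then $\cR$ is the unique solution $r$ of
\begin{equation}\label{eq:neighbour}
 C(u^*-1;u^*,r)=C(u^*;u^*,r).
\end{equation}
If $u^*=\lfloor n\zeta\rfloor$ with fixed $\zeta\in(1/2,1)$ and $\zeta\le B$,
then
\begin{equation}\label{eq:limR}
 \lim_{n\to\infty}\cR=\frac{\zeta(1-\zeta)(b-\zeta)}{\zeta-1/2}.
\end{equation}
\item If $B+2/n\le s<1$, then \eqref{eq:neighbour} has a unique solution, and
this solution is strictly larger than $\cR$.
\end{enumerate}
\end{theorem}

\paragraph{Change points beyond the boundary}\hfill\\
For $\zeta>B$, \citet[Proposition 2.18]{T} computed the limit of $\cR$ when
$\gamma=1/4$ and asked about the other exponents. The function $q$ gives an
answer in parametric form. This supplement is not used in the proofs of the
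theorems.

\begin{proposition}\label{prop:beyond}
Let $0<\gamma<1/2$, $a=1-2\gamma$, $B<\zeta<1$ and $u^*=\lfloor n\zeta\rfloor$.
For $\tau>1$ put
\begin{equation}\label{eq:param}
 m=1+\Big(\frac{\tau-1-(\tau^a-1)/a}{\tau}\Big)^{1/2},\qquad
 \xi=\frac{\tau m-1}{\tau m^2-1}.
\end{equation}
Exactly one $\tau>1$ satisfies $m\xi=\zeta$, and for this value
$\lim_{n\to\infty}\cR=(1-\zeta)^2q(\xi)$.
\end{proposition}

\begin{example}
For $\gamma=1/4$ we get $m=2-\tau^{-1/2}$, $\xi=1/2+\tau^{-1/2}/4$ and
$\zeta=1-1/(4\tau)$. With $v=(1-\zeta)^{1/2}$ this gives $\xi=(1+v)/2$ and
\[
 \lim_{n\to\infty}\cR=\frac{v^3(1+v)(2-v)}{1-v},\qquad 3/4<\zeta<1,
\]
which is the second line of formula (2.29) of \citet{T} in lowest terms.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The limit of the CUSUM statistic follows from two laws of large numbers and the
triangle inequality. For the classical weights, the comparison between time
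points is then governed by the single function $q$, which depends on none of
$n$, $u$ and $r$. Its averages give the critical noise levels, its turning
point is the boundary $B(\gamma)$, and its values give the limits as
$n\to\infty$ on both sides of that boundary.

\section{Proofs}\label{sec:proofs}

The proofs follow the order of the statements. Those of Theorems
\ref{thm:limit}, \ref{thm:exact} and \ref{thm:sharp} depend neither on each
other nor on the remaining statements. The first proof is the usual optimality
check for total variation penalties, written in terms of cumulated residuals
(cf.\ \citealp{MvdG}), and is included for completeness.

\begin{proof}[Proof of Proposition \ref{prop:tv}]
Put $c_i=n^{1/2}S_i(Y)$ and $\delta=\max\{0,1-\lambda/t(M)^{1/2}\}$. Let the
first $M$ rows of $U$ be $\bar Y+\delta c_M/M$ and the others
$\bar Y-\delta c_M/(n-M)$. The sums
$z_i=\sum_{j\le i}(U_{j,\bullet}-Y_{j,\bullet})$ satisfy $z_n=0$,
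$z_M=-(1-\delta)c_M$, and $z_i=-c_i+O(\delta)$ for $i<n$. Since $M$ is the only
maximizer of $t$, we have $w(i)\|z_i\|\le\lambda$ for all $i<n$ if $\delta$ is
zero or sufficiently small. Summation by parts gives, for every matrix $W$,
\[
 \langle Y-U,W\rangle_F
 =\sum_{i<n}z_i\cdot(W_{i+1,\bullet}-W_{i,\bullet})\le\lambda\totvar(W).
\]
Equality holds for $W=U$. Indeed, $U$ has no jump if $\delta=0$; otherwise its
only jump is a positive multiple of $z_M$, and $w(M)\|z_M\|=\lambda$. Expanding
$\|(Y-U)+(U-W)\|_F^2$ now shows that \eqref{eq:tv} at $W$ exceeds its value at
$U$ by at least $\frac12\|W-U\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
On $\mathbb R^d$ use the inner product
$\langle x,y\rangle_d=d^{-1}\sum_kx_ky_k$ and its norm $|\cdot|_d$. Fix $i$ and
write $e=S_i(\varepsilon)$, $H=H(i,u)$, $\Delta=(\Delta_k)_{k\le d}$ and
$\ell=(\ell_k)_{k\le d}$. By \eqref{eq:model},
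\[
 S_i(Y)=e-n^{1/2}H\Delta+S_i(f)\,\ell .
\]
Both $|e|_d^2$ and $\langle e,\Delta\rangle_d$ are linear combinations of the
averages in \eqref{eq:lln}, with coefficients independent of $d$. By
Chebyshev's inequality they converge in probability to their means,
$\sigma^2V^2(i)$ and $0$. Hence
\[
 |e-n^{1/2}H\Delta|_d^2\stackrel{P}{\longrightarrow}
 \sigma^2V^2(i)+nH^2\Delta_\infty^2 .
\]
The scalar $S_i(f)$ does not depend on $d$, and $|\ell|_d\to0$. By the triangle
inequality, $|S_i(Y)|_d^2$ has the same limit. Thus
$t(i)/(n^2d\Delta_\infty^2)\to C(i)$ in probability. Each of the finitely many
strict inequalities between values of $C$ therefore holds for $t$ with
probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If $wV$ is not constant, choose $u$ and $i$ with $w(u)V(u)<w(i)V(i)$. Then
$C(i)-C(u)$ is affine in $r$ with positive slope, so it is positive for large
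$r$.

If $w=\alpha/V$, then $C(i)=\alpha^2[r+H^2(i,u)/V^2(i)]$. The quotient
$H(i,u)/V(i)$ is a positive multiple of $i/V(i)$ on $i\le u$, and of
$(n-i)/V(i)$ on $i\ge u$. It is uniquely maximized at $u$ for every $u$ exactly
when condition 2 holds. The last assertion follows on replacing $i$ by $n-i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ma}]
The noise panels are identically distributed and $1$-dependent in $k$, so the
variances in \eqref{eq:lln} are $O(1/d)$ and Assumption \ref{ass} holds. We
have $V>0$ because $\eta_{n,k}$ has a nonzero coefficient in
$S_{i,k}(\varepsilon)$. Within a panel, the covariances at lags $0$ and $1$ are
proportional to $1+\phi^2$ and $\phi$, and the others vanish. Time reversal
gives $V(i)=V(n-i)$. Moreover, $V^2(i)/i^2$ is proportional to the variance of
$\sum_j(\mathbf 1\{j\le i\}/i-1/n)\varepsilon_{j,k}$, and hence is a fixed
positive multiple of
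\[
 g(i)=(1+\phi)^2\Big(\frac1i-\frac1n\Big)
 -2\phi\Big(\frac1{i^2}-\frac1{in}+\frac1{n^2}\Big).
\]
For $1\le i<j<n$ the number $\kappa=1+1/n-1/i-1/j$ lies in $(-1,1)$, so
\[
 g(i)-g(j)=(1/i-1/j)(1+2\kappa\phi+\phi^2)>0.
\]
Now apply Theorems \ref{thm:exact} and \ref{thm:limit} and Proposition
\ref{prop:tv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Since $C(i;u,r)=C(n-i;n-u,r)$, we may assume $u=u^*$.

\emph{Part 1.} With $x=i/n$,
\[
 C(i)=rF(x)+\begin{cases}(1-s)^2G(x),&x\le s,\\ s^2G(1-x),&x\ge s.\end{cases}
\]
The function $G$ is strictly increasing, while $F$ is symmetric about $1/2$ and
strictly decreasing on $[1/2,1)$. Hence $C(i)<C(u)$ if $i\ne u$ and
$x\notin(1-s,s)$, and $C(i)<C(n-i)$ if $1-s<x<1/2$. Only the points
$1/2\le x<s$ remain to be compared with $s$. For these,
\begin{equation}\label{eq:compare}
 C(u)-C(i)=\big(F(x)-F(s)\big)\big[(1-s)^2Q(x,s)-r\big],
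\end{equation}
where $F(x)-F(s)$ and $Q(x,s)$ are positive. This proves part 1.

\emph{Parts 2 and 3.} We have $G/F=x/(1-x)$ and
\[
 \frac{G'}{G}=\frac{2(1-2\gamma)(b-x)}{x(1-x)},\qquad
 -\frac{F'}{F}=\frac{2(1-2\gamma)(x-1/2)}{x(1-x)}.
\]
Thus on $(1/2,1)$,
\begin{equation}\label{eq:key}
 -\frac{G'(x)}{F'(x)}=\frac{x(b-x)}{(1-x)(x-1/2)}=q(x),
\end{equation}
since \eqref{eq:q} is the partial fraction expansion of the middle term.
Consequently
\[
 Q(x,y)=\frac{\int_x^yq(z)\,|F'(z)|\,dz}{\int_x^y|F'(z)|\,dz}
\]
is a weighted average of $q$ over $(x,y)$. By \eqref{eq:q}, $q'(x)$ is a
positive multiple of $\gamma(1-x)^{-2}-(2x-1)^{-2}$, so it has the sign of
\[
 \sqrt\gamma\,(2x-1)-(1-x)=(1+2\sqrt\gamma)(x-B).
\]
Hence $q$ decreases strictly to the left of $B$ and increases strictly to the
right of $B$.

Put $y=s-1/n$, which exceeds $1/2$ in both parts. By \eqref{eq:compare}, the
unique solution of \eqref{eq:neighbour} is $(1-s)^2Q(y,s)$. For $1/2\le x<y$,
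the average $Q(x,s)$ is a convex combination of $Q(x,y)$ and $Q(y,s)$ with
positive coefficients.

If $s\le B$, then $Q(x,y)>q(y)>Q(y,s)$, so $Q(x,s)>Q(y,s)$ for all such $x$.
The minimum in \eqref{eq:R} is therefore attained at $i=u-1$.

If $s\ge B+2/n$, these inequalities are reversed for $x=s-2/n$. The index $u-2$
then gives a strictly smaller value than $u-1$, which proves part 3.

Finally, let $u=\lfloor n\zeta\rfloor$ with $\zeta$ as in part 2. For large $n$
we have $1/2+1/n<s\le B$. By continuity of $q$,
\[
 \cR=(1-s)^2Q(s-1/n,s)\longrightarrow(1-\zeta)^2q(\zeta),
\]
and \eqref{eq:key} turns this into \eqref{eq:limR}.
\end{proof}

The auxiliary function $D$ in the last proof is, up to sign, the one in the key
lemma of \citet{Pinelis}.

\begin{proof}[Proof of Proposition \ref{prop:beyond}]
With $Q(y,y)=q(y)$, the function $Q$ is continuous on the compact set
$\{(x,y):1/2\le x\le y,\ B\le y\le\zeta\}$. By uniform continuity,
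\[
 \cR\longrightarrow(1-\zeta)^2\min_{1/2\le x\le\zeta}Q(x,\zeta).
\]
By the quotient rule and \eqref{eq:key}, $\partial_xQ(x,\zeta)$ has on
$(1/2,\zeta)$ the sign of
\[
 D(x)=G(\zeta)-G(x)-q(x)\big(F(x)-F(\zeta)\big).
\]
Since $D'(x)=-q'(x)(F(x)-F(\zeta))$, the function $D$ increases strictly from
$-\infty$ on $(1/2,B]$ and decreases strictly to $0$ on $[B,\zeta]$. It
therefore has exactly one zero in $(1/2,\zeta)$, and this zero minimizes
$Q(\cdot,\zeta)$.

To identify the zero, take any $\xi\in(1/2,\zeta)$ and put
\[
 m=\frac\zeta\xi>1,\qquad \tau=\frac{\xi(1-\xi)}{\zeta(1-\zeta)}>1,\qquad
 z=\frac{\xi}{1-\xi}.
\]
Given $\zeta=m\xi$, the definition of $\tau$ is equivalent to the second
equation in \eqref{eq:param}. We have $F(\xi)=\tau^aF(\zeta)$,
$G(\xi)=zF(\xi)$ and $G(\zeta)=\tau m^2zF(\zeta)$. Also
$q(\xi)+z=z/(a(2\xi-1))$ by \eqref{eq:key}. Therefore
\[
 D(\xi)=zF(\zeta)\Big[\tau m^2-1-\frac{\tau^a-1}{a(2\xi-1)}\Big].
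\]
The second equation in \eqref{eq:param} gives
\begin{equation}\label{eq:alg}
 (2\xi-1)(\tau m^2-1)=\tau-1-\tau(m-1)^2.
\end{equation}
Hence $D(\xi)=0$ is equivalent to the first equation in \eqref{eq:param}. This
proves the existence of $\tau$ and the formula for the limit.

Conversely, suppose that $\tau>1$ satisfies $m\xi=\zeta$, with $m$ and $\xi$
defined by \eqref{eq:param}. Since $0<(\tau^a-1)/a<\tau-1$, we have $m>1$, and
the right side of \eqref{eq:alg} is positive. Thus $1/2<\xi<\zeta$, and the
calculation above gives $D(\xi)=0$. This determines $\xi$, and hence $\tau$.
\end{proof}

\begin{thebibliography}{9}
\small

\bibitem[Bai(2010)]{Bai}
Bai, J. (2010). Common breaks in means and variances for panel data.
\emph{Journal of Econometrics} 157, 78--92.

\bibitem[Bleakley and Vert(2011)]{BV}
Bleakley, K. and Vert, J.-P. (2011). The group fused Lasso for multiple
change-point detection. arXiv:1106.4199.

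\bibitem[Horv\'ath et~al.(2015)]{HHRW}
Horv\'ath, L., Hu\v{s}kov\'a, M., Rice, G. and Wang, J. (2015). Estimation of
the time of change in panel data. arXiv:1503.04455.

\bibitem[Mammen and van~de Geer(1997)]{MvdG}
Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines.
\emph{Annals of Statistics} 25, 387--413.

\bibitem[Pe\v{s}tov\'a and Pe\v{s}ta(2015)]{PP}
Pe\v{s}tov\'a, B. and Pe\v{s}ta, M. (2015). Testing structural changes in panel
data with small fixed panel size and bootstrap. arXiv:1509.01291.

\bibitem[Pinelis(2006)]{Pinelis}
Pinelis, I. (2006). On l'Hospital-type rules for monotonicity.
\emph{Journal of Inequalities in Pure and Applied Mathematics} 7(2), Article 40.

\bibitem[Torgovitski(2015)]{T}
Torgovitski, L. (2015). Panel data segmentation under finite time horizon.
\emph{Journal of Statistical Planning and Inference} 167, 69--90.
arXiv:1501.00177.

\bibitem[Torgovitski(2016)]{Tthesis}
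Torgovitski, L. (2016). \emph{Hilbert space valued signal plus noise models:
analysis of structural breaks under high dimensionality and temporal
dependence}. Dissertation, Universit\"at zu K\"oln.

\end{thebibliography}
\end{document}
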